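# An approximation scheme for zero-sum games with joint chance constraints and log-concave random payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a zero-sum game with a random $n\times m$ payoff matrix, in which a player maximizes the payoff secured against all replies simultaneously with probability $\alpha$. This problem is nonconvex even for independent normal entries. We give an approximation scheme for every log-concave law of the matrix. The entries may be dependent, and the law is accessed only through polynomially many samples. Suppose that $\alpha\ge 1/2$, that the standard deviations are at most $\sigma$, and that the means are at most $B\sigma$ in absolute value. With probability $0.9$, a noisy multiplicative weights method returns a feasible solution within $\varepsilon\sigma$ of the global optimum, in $n^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}\,\mathrm{poly}(m,B,1/(1-\alpha))$ arithmetic operations. Under the randomized Gap Exponential Time Hypothesis, the exponent is optimal up to the logarithmic factor, even for independent entries. Without log-concavity, accuracy $\sigma/7$ is NP-hard.

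**Keywords:** Stochastic programming; Two-person zero-sum game; Joint chance constraints; Log-concave distribution; Approximation scheme

## 1. Introduction

Let $A=(a_{ij})$ be the $n\times m$ payoff matrix of a two-person zero-sum game, with $n,m\ge2$. Player I chooses a row, Player II chooses a column, and Player II pays the corresponding entry to Player I. We write $A_j$ for the $j$th column, $\Delta_n$ for the set of mixed strategies on $n$ actions, and $e_k$ for the all-ones vector of length $k$. If $A$ is deterministic, optimal strategies are obtained from two linear programs. If $A$ is random, Cheng, Leung, and Lisser (2016) study the following programs, with confidence levels $\alpha,\beta\in(0,1)$.

For Player I,

$$(P):\qquad P^*:=\max_{x,d}\ \big\{d:\ \Pr\{A^Tx\ge de_m\}\ge\alpha,\ x\in\Delta_n\big\}.$$

For Player II,

$$(D):\qquad D^*:=\min_{y,t}\ \big\{t:\ \Pr\{Ay\le te_n\}\ge\beta,\ y\in\Delta_m\big\}.$$

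Both optima are attained, since the probabilities are upper semicontinuous. Up to sign, $(D)$ is problem $(P)$ for the matrix $-A^T$, so we concentrate on $(P)$.

No confidence level makes $(P)$ convex in general. Take a $2\times2$ diagonal matrix whose diagonal entries are independent normal variables, each nonnegative with probability $\alpha$. Both pure strategies secure the payoff $0$ with probability $\alpha$. Every other strategy does so only with probability $\alpha^2$.

We show that the global optimum can nevertheless be approximated under the following assumption.

**Assumption (LC).** The law of $A$ is log-concave, that is, it has a log-concave density on the affine hull of its support. Numbers $\sigma>0$ and $B\ge1$ are given such that $\operatorname{Var}(a_{ij})\le\sigma^2$ and $|\mathbb E a_{ij}|\le B\sigma$ for all $i,j$.

This covers normal matrices with any covariance, independent uniform or exponential entries, uniform laws on convex sets of matrices, and affine images of all of these.

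Under (LC), and for fixed $\varepsilon$ and $\alpha$, our randomized algorithm finds a feasible pair $(x,d)$ with $d\ge P^*-\varepsilon\sigma$ in time polynomial in $n$, $m$ and $B$ (Theorem 4.3.2). It uses only samples of $A$, and it does not relax the confidence level. For $\alpha\ge1/2$ the exponent of $n$ is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, with a universal constant. The error is measured against the size of the noise, which may be much smaller than the range of the payoffs.

Section 2 discusses earlier work. Section 3 proves the inequality that takes the place of convexity, and Section 4 derives the approximation scheme from it. Section 5 shows that the exponent cannot be $o(\varepsilon^{-2})$ under the randomized Gap Exponential Time Hypothesis, and that the problem is NP-hard without log-concavity. Section 6 concludes.

## 2. Literature review

Chance-constrained matrix games go back to Charnes, Kirby, and Raike (1968). Related models were studied by Cassidy, Field, and Kirby (1972) and Blau (1974), and joint constraints by Song (1992). Cheng et al. (2016) prove that $P^*\le D^*$ when $\alpha,\beta>1/2$ and give conditions for equality. For independent normal entries they construct a conservative and a relaxed approximation, which they compare numerically.

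Convexity of chance constraints is known in special cases. Prékopa (1971) proved it for every log-concave law when only the right-hand side is random. With random coefficients, it holds for a single constraint with a symmetric log-concave law and $\alpha\ge1/2$ (Lagoa, Li, & Sznaier, 2005). For joint constraints with normal or elliptical coefficients, there are convexity results above thresholds that depend on the instance (Henrion & Strugarek, 2008; van Ackooij & Malick, 2019).

General methods give up either accuracy or efficiency. Safe convex approximations (Nemirovski & Shapiro, 2006) can lose a fixed multiple of $\sigma$. For a single $N(0,\sigma^2)$ payoff and $\alpha=1/2$, for example, conditional value-at-risk certifies $-\sigma\sqrt{2/\pi}$ instead of $0$. Sample approximation is statistically accurate (Luedtke & Ahmed, 2008), but the sampled problem is NP-hard in general (Luedtke, Ahmed, & Nemhauser, 2010).

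The closest algorithmic result that we know is due to Diakonikolas, Kane, and Manurangsi (2020). They learn a halfspace with margin $\gamma$ from arbitrary data in $[-1,1]^n$ in time $n^{O(1/\gamma^2)}$, allowing constant factors in the margin and the error probability. They also prove a matching conditional lower bound. We borrow their idea of repeating a short random run that succeeds with inverse-polynomial probability. Their margin, however, is relative to the range of the data. Here that range is of order $(B+\log nm)\sigma$, so their method would put $(B+\log nm)^2$ into the exponent.

Multiplicative weights methods for deterministic games are classical (Grigoriadis & Khachiyan, 1995; Freund & Schapire, 1999). Added noise has been used in nonconvex optimization by Zhang, Liang, and Charikar (2017), who study hitting times, and on the simplex by Feng, Wang, and Xie (2025). Our analytic tools are displacement convexity (McCann, 1997), a transport estimate of Peyre (2018) and Ledoux (2017), and the Kannan–Lovász–Simonovits inequality. The last was recently proved by Bizeul, Klartag, and Lehec (2026), building on a criterion of Song and Zhang.

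The new step in this paper is to bound the failure of concavity in a direction $v$ by the standard deviation of $v^TA_j$, averaged over the best replies $j$ of Player II. Noise resampled from those same columns is then large in exactly the directions where the gradient can mislead. We know of no earlier polynomial-time method that reaches accuracy $\varepsilon\sigma$ for general log-concave matrices.

## 3. A supergradient inequality for the secured payoff

### 3.1. Notation and tools

Under (LC) we can write $a_{ij}=\mathbb Ea_{ij}+\langle u_{ij},\xi\rangle$ with $|u_{ij}|\le\sigma$. Here $|\cdot|$ is the Euclidean norm, and the law $\mu$ of $\xi$ has a log-concave density on some $\mathbb R^N$, mean zero and identity covariance. We write $A(\xi)$ for this affine map. It is used only in the proofs. For $v\in\mathbb R^n$, put

$$s_j(v):=\Big|\sum_i v_iu_{ij}\Big|=\sqrt{\operatorname{Var}(v^TA_j)}\ \le\ \sigma\|v\|_1 .$$

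Let $H(\nu)$ be the relative entropy of a probability measure $\nu$ with respect to $\mu$. Let $W_p(\nu_0,\nu_1)$ be the minimum of $(\mathbb E|Y_0-Y_1|^p)^{1/p}$ over all couplings with $Y_0\sim\nu_0$ and $Y_1\sim\nu_1$. We use two known results.

**Fact 1** (Bizeul et al., 2026, Theorem 1.1; see Milman, 2009, for the equivalence with this form). *There is a universal constant $\psi\ge1$ such that, for every $\mu$ as above and every locally Lipschitz $\varphi$ with median $\operatorname{med}\varphi$,*

$$\int|\varphi-\operatorname{med}\varphi|\,d\mu\le\psi\int|\nabla\varphi|\,d\mu. \tag{1}$$

We apply (1) only to $\mu$ itself. For normal matrices and for independent log-concave entries, the case we need is classical (Bobkov & Houdré, 1997).

**Fact 2** (Ambrosio, Gigli, & Savaré, 2008, Sections 9.3–9.4). *Let $1<p<\infty$, and let $\nu_0,\nu_1$ have bounded densities with respect to $\mu$. If $(Y_0,Y_1)$ attains $W_p(\nu_0,\nu_1)$ and $\nu_t$ is the law of $(1-t)Y_0+tY_1$, then $H(\nu_t)\le(1-t)H(\nu_0)+tH(\nu_1)$ for $0\le t\le1$.*

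The next lemma combines (1) with the argument of Ledoux (2017). We include the proof.

**Lemma 3.1.1.** *Let $p\ge2$, and let $\nu=h\mu$ be a probability measure with $h$ bounded. Then $W_p(\mu,\nu)\le2p\psi\|h-1\|_{L^p(\mu)}$.*

**Proof.** Let $q=p/(p-1)\le2$, and take all norms with respect to $\mu$. If $\varphi$ is bounded and Lipschitz with median $0$, then (1) applied to $\operatorname{sign}(\varphi)|\varphi|^q$ and Hölder's inequality give $\|\varphi\|_q\le2\psi\|\nabla\varphi\|_q$. Hence every bounded Lipschitz $\varphi$ satisfies

$$\int\varphi\,(h-1)\,d\mu\le b\,\|\nabla\varphi\|_q,\qquad b:=2\psi\|h-1\|_p .$$

For such a $\varphi$, let $\varphi_0=\varphi$ and $\varphi_t(z)=\inf_{z'}\{\varphi(z')+|z-z'|^p/(pt^{p-1})\}$. By the Hopf–Lax formula, this function is bounded, Lipschitz in $(t,z)$, and satisfies $\partial_t\varphi_t=-|\nabla\varphi_t|^q/q$ almost everywhere.

Put $h_t=h+(1-t)^p(1-h)$, so that $h_t\ge(1-t)^p$. Put also $X_t=(1-t)^{p-1}\|\nabla\varphi_t\|_q$. For almost every $t\in(0,1)$, Young's inequality gives

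$$\frac{d}{dt}\int\varphi_th_t\,d\mu\le pbX_t-\frac{X_t^q}{q}\le\frac{(pb)^p}{p}.$$

Therefore $\int\varphi_1\,d\nu-\int\varphi\,d\mu\le(pb)^p/p$. By Kantorovich duality, the supremum of the left side over $\varphi$ is $W_p(\mu,\nu)^p/p$. ∎

### 3.2. The inequality

In the rest of Section 3 and in Section 4, we divide all payoffs by $\psi\sigma$. Thus $\psi\sigma=1$, all variances are at most $1$, and all means lie in $[-B,B]$. Fix $0<\delta\le1/10$ and set

$$\eta=\alpha(1-\alpha),\quad \lambda=\frac1{\alpha\delta^2},\quad \zeta_0=\frac{\eta}{4\lambda},\quad p=7+\log\frac{\lambda}{\alpha\delta},\quad R=\frac{24p\psi}{\alpha}. \tag{2}$$

For $x\in\Delta_n$, let $\Pi_x=\min_jx^TA_j$, and let $J=J_x(A)$ be the smallest index attaining the minimum. Thus $J$ is a best reply of Player II. As a function of $\xi$, the payoff $\Pi_x$ is $\sigma$-Lipschitz. For a level $d$, define

$$Z(x,d)=\mathbb E\,e^{-\lambda(d-\Pi_x)_+},\qquad w=w_{x,d}(A)=\mathbf 1\{\Pi_x<d\}\,e^{-\lambda(d-\Pi_x)} .$$

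Then $Z(x,d)=\Pr\{\Pi_x\ge d\}+\mathbb Ew$ is a smoothed version of the probability in $(P)$. The weight $w$ emphasizes the outcomes in which $x$ just misses the level $d$.

We consider pairs $(x,d)$ that satisfy

$$|Z(x,d)-\alpha|\le\zeta_0. \tag{3}$$

Since $\zeta_0\le\eta/2$, the number $Z=Z(x,d)$ then satisfies

$$\alpha/2\le Z\le2\alpha,\qquad 1-Z\le2(1-\alpha),\qquad\min(Z,1-Z)\ge\eta/2. \tag{4}$$

**Lemma 3.2.1.** *Assume (LC) and (3). Then (a) $\mathbb Ew\ge\zeta_0$, and (b) the pair $(x,d-2\delta)$ is feasible for $(P)$.*

**Proof.** (a) Let $\varphi=e^{-\lambda(d-\Pi_x)_+}$, let $c\in[0,1]$ be a median of $\varphi$, and let $g=\Pr\{\Pi_x\ge d\}=Z-\mathbb Ew$. We have $|\nabla\varphi|\le\lambda\sigma w$ almost everywhere. By (1),

$$\lambda\,\mathbb Ew\ge\mathbb E|\varphi-c|\ge(1-c)g+c(1-g)-\mathbb Ew\ge\min(Z,1-Z)-2\,\mathbb Ew .$$

Since $\lambda\ge2$, the claim follows from (4).

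(b) Now let $g=\Pr\{\Pi_x\ge d-\delta\}$. As $e^{-\lambda\delta}\le\alpha^2\delta^2$, we have $Z\le g+\alpha^2\delta^2(1-g)$. This gives first $1-g\le2(1-Z)\le4(1-\alpha)$, and then $g\ge\alpha-5\eta\delta^2$.

Suppose that $\Pr\{\Pi_x\ge d-2\delta\}<\alpha$, and let $\varphi=\min\{1,(\Pi_x-d+2\delta)_+/\delta\}$. This function equals $1$ with probability $g$ and equals $0$ with probability at least $1-\alpha$. Its gradient has norm at most $\sigma/\delta$ and vanishes outside a set of probability at most $5\eta\delta^2$. By (1),

$$\eta(1-5\delta^2)\le\min(g,1-\alpha)\le\mathbb E|\varphi-\operatorname{med}\varphi|\le5\eta\delta .$$

This is impossible for $\delta\le1/10$. ∎

**Theorem 3.2.2 ("Supergradient inequality").** *Assume (LC) and (3). Let $(x^*,d^*)$ be any feasible solution of $(P)$, and put $v=x^*-x$. Then*

$$d^*-d\ \le\ \frac{\mathbb E\big[w\,\big(v^TA_J+R\,s_J(v)\big)\big]}{\mathbb Ew}+\delta. \tag{5}$$

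The constant $R$ does not depend on $n$, $m$, $B$ or the law of $A$. If all entries of each column share the same noise, then $s_j(v)=0$, and (5) is the usual supergradient inequality up to $\delta$. This is Prékopa's convex case.

**Proof.** Let $F=\lambda(d-\Pi_x)_+$ and $Z^*=\Pr\{\Pi_{x^*}\ge d^*\}\ge\alpha$. Define the probability measures

$$\nu=\frac{e^{-F}}{Z}\,\mu,\qquad \nu^*=\frac{\mathbf 1\{\Pi_{x^*}\ge d^*\}}{Z^*}\,\mu .$$

Let $(Y,Y^*)$ attain $W_p(\nu,\nu^*)$, and put $\Gamma=Y^*-Y$.

*Step 1: the displacement $\Gamma$ is short.* Each of the two densities has the form $h=\varphi/\mathbb E\varphi$, where $0\le\varphi\le1$, $\mathbb E\varphi\ge\alpha/2$ and $1-\mathbb E\varphi\le2(1-\alpha)$. Hence $|h-1|\le2/\alpha$ and

$$\mathbb E|h-1|=2\,\mathbb E(1-h)_+\le2\,\mathbb E(1-\varphi)\le4(1-\alpha).$$

It follows that $\|h-1\|_p^p\le2\eta(2/\alpha)^p$. Lemma 3.1.1 and the triangle inequality give $\mathbb E|\Gamma|^p\le2\eta(R/3)^p$.

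For $t\ge0$ we have $(t-R)_+\le t^p/(pR^{p-1})$. Using (2) and Lemma 3.2.1(a), we obtain

$$2\sigma\,\mathbb E(|\Gamma|-R)_+\le\frac{96\eta}{\alpha}\,e^{-p}=384\,e^{-7}\delta\zeta_0\le\frac\delta2\,\mathbb Ew. \tag{6}$$

*Step 2: a first-order condition.* By the Gibbs variational principle, $H(\nu')+\int F\,d\nu'\ge-\log Z$ for every probability measure $\nu'$, with equality at $\nu'=\nu$. Also $H(\nu^*)=-\log Z^*$. Take for $\nu'$ the law of $Y+t\Gamma$ and apply Fact 2:

$$0\le t\Big(\log\frac Z{Z^*}+\mathbb EF(Y)\Big)+\mathbb E\big[F(Y+t\Gamma)-F(Y)\big].$$

The function $F$ is Lipschitz and $Y$ has a density, so $F$ is almost surely differentiable at $Y$. Divide by $t$ and let $t\downarrow0$. Dominated convergence gives

$$0\le\log\frac Z{Z^*}+\mathbb E\big[F(Y)+\langle\nabla F(Y),\Gamma\rangle\big]. \tag{7}$$

*Step 3: comparison of the two strategies.* The function $F$ is the maximum of $0$ and the affine functions $\lambda(d-x^TA_j(\cdot))$. At a point of differentiability, its tangent coincides with every affine piece that is active there. With $J=J_x(A(Y))$, we therefore have almost surely

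$$F(Y)+\langle\nabla F(Y),\Gamma\rangle=\lambda\,\mathbf 1\{\Pi_x(Y)<d\}\,\big(d-x^TA_J(Y^*)\big).$$

At $Y^*$ the strategy $x^*$ earns at least $d^*$ against every column. Since $s_J(v)\le2\sigma$,

$$\begin{aligned}d-x^TA_J(Y^*)&\le d-d^*+v^TA_J(Y^*)\\&\le d-d^*+v^TA_J(Y)+R\,s_J(v)+2\sigma(|\Gamma|-R)_+ .\end{aligned}$$

The restriction of $\nu$ to $\{\Pi_x<d\}$ is $w\mu/Z$. Substitute into (7), multiply by $Z/\lambda$, and use (6) together with $Z\le1$:

$$(d^*-d)\,\mathbb Ew\le\mathbb E\big[w(v^TA_J+Rs_J(v))\big]+\frac\delta2\,\mathbb Ew+\frac Z\lambda\log\frac Z{Z^*}.$$

Finally, $Z\log(Z/Z^*)\le(Z/\alpha)|Z-\alpha|\le2\zeta_0\le2\,\mathbb Ew$, and $2/\lambda\le\delta/2$. This proves (5). ∎

## 4. The approximation scheme

Let $0<\varepsilon\le1/2$. We use the parameters (2) with $\delta=\varepsilon/(8\psi)$, so that $8\delta=\varepsilon\sigma$. We also set

$$K=\frac{2R^2}{\delta^2},\qquad\zeta=\min\Big\{\frac{\delta\zeta_0}{2R+4},\ \frac1{4K}\Big\}.$$

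### 4.1. The sample

Let $A^1,\dots,A^S$ be independent copies of $A$, and let $\hat{\mathbb E}$ denote the average over this sample.

**Lemma 4.1.1.** *Assume (LC). For a suitable $S=\mathrm{poly}(n,m,B,1/\zeta)$, the following statements hold together with probability at least $0.95$.*

1. *For all $x\in\Delta_n$, $d\in\mathbb R$ and $\|v\|_1\le2$, the sample averages of $e^{-\lambda(d-\Pi_x)_+}$, $w$, $w\,v^TA_J$ and $w\,s_J(v)$ are within $\zeta$ of their expectations.*
2. *For all $j$ and $\|v\|_1\le2$, the variance of $v^TA_j$ under $\hat{\mathbb E}$ is within $\zeta$ of $s_j(v)^2$.*
3. *Every sampled entry has absolute value at most $L:=B+10\sqrt{nmS}$.*

**Proof.** Let $\mathcal Q$ be the family of intersections of at most $m+1$ open or closed halfspaces in $\mathbb R^{n\times m}$. By Sauer's lemma, $\mathcal Q$ cuts out at most $(S+1)^{(m+1)(nm+1)}$ subsets of any $S$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums give, for each fixed square-integrable function $g$ of $A$,

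$$\mathbb E\sup_{Q\in\mathcal Q}\big|\hat{\mathbb E}[g\mathbf 1_Q]-\mathbb E[g\mathbf 1_Q]\big|\le C\sqrt{\frac{\mathbb E[g^2]\;nm^2\log S}{S}},$$

where $C$ is universal. Apply this to $g=1$ and to each $g=a_{ij}$. By Markov's inequality, a polynomial $S$ makes all these suprema at most $\zeta/(2m)$ with probability at least $0.98$.

The functions $e^{-\lambda(d-\Pi_x)_+}$ and $w\mathbf 1\{J=j\}$ take values in $[0,1]$. For $0<t<1$, the set where any one of them exceeds $t$ belongs to $\mathcal Q$. Integrating over $t$ and summing over $i$ and $j$ proves statement 1.

The fourth central moment of a log-concave variable is at most a universal multiple of its squared variance. By Chebyshev's inequality, a polynomial $S$ therefore makes all sample covariances accurate to $\zeta/4$ with probability at least $0.98$. This gives statement 2. Statement 3 fails with probability at most $0.01$, again by Chebyshev's inequality. ∎

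We call a sample *good* if it satisfies these three statements.

### 4.2. The algorithm

For $x\in\Delta_n$, let $\hat d(x)$ be the solution $d$ of

$$\hat{\mathbb E}\,e^{-\lambda(d-\Pi_x)_+}=\alpha .$$

The left side decreases continuously from $1$ to $0$, and does so strictly once it is below $1$. The solution is therefore unique. It has a closed form once the $S$ sampled values of $\Pi_x$ are sorted. On a good sample, $(x,\hat d(x))$ satisfies (3) for every $x$.

Set $\tau=\delta/(40K^2L^4)$ and $T=\lceil4\log n/(\tau\delta)\rceil$.

**Algorithm.** Draw the sample once. Perform $\lceil6n^K\rceil$ independent runs. Each run starts at $x=e_n/n$ and repeats the following step $T$ times.

1. Choose $k\in\{1,\dots,S\}$ with probability proportional to $w_{x,\hat d(x)}(A^k)$. Let $j=J_x(A^k)$ and $a=A^k_j$.
2. Choose $k'$ and $k''$ independently and uniformly from $\{1,\dots,S\}$. Let $c=(A_j^{k'}-A_j^{k''})/\sqrt2$.
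3. Let $z=\tau a+\sqrt{\tau\delta}\,c$, and replace $x$ by $x'$, where $x_i'=x_ie^{z_i}/\sum_lx_le^{z_l}$.

Among all strategies visited, let $\hat x$ maximize $\hat d$. Return $(\hat x,\hat d(\hat x)-2\delta)$.

### 4.3. Analysis

Fix an optimal strategy $x^*$. For strictly positive $x\in\Delta_n$, define the potential

$$V(x)=\prod_{i=1}^nx_i^{Kx_i^*}\in(0,1].$$

We show that $V$ grows in expectation as long as $x$ is not nearly optimal. The noise $c$ supplies a second-order gain that offsets the term $R\,s_J(v)$ in (5).

**Lemma 4.3.1.** *Assume (LC), and fix a good sample and a strictly positive $x\in\Delta_n$ with $\hat d(x)\le P^*-6\delta$. Let $\mathbb E_x$ denote expectation over one step from $x$. Then*

$$\mathbb E_xV(x')\ge(1+K\tau\delta)\,V(x).$$

**Proof.** Put $v=x^*-x$ and $w=w_{x,\hat d(x)}$. Theorem 3.2.2 gives $\mathbb E[w(v^TA_J+Rs_J(v)-5\delta)]\ge0$. The corresponding sample average is thus at least $-(R+2)\zeta\ge-\delta\zeta_0/2$. By Lemma 3.2.1(a), $\hat{\mathbb E}w\ge\zeta_0-\zeta\ge\zeta_0/2$. Dividing by $\hat{\mathbb E}w$, we obtain

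$$\mathbb E_x\big[v^Ta+R\,s_j(v)\big]\ge4\delta. \tag{8}$$

Write

$$U:=\log\frac{V(x')}{V(x)}=K(v^Tz-\Lambda),\qquad\Lambda:=\log\sum_ix_ie^{z_i}-x^Tz .$$

We have $\|z\|_\infty\le r:=2L\sqrt\tau\le1/(3K)$. Jensen's inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give

$$0\le\Lambda\le\sum_ix_iz_i^2\le r^2.$$

In particular $|U|\le K(2r+r^2)\le1$, and hence $e^U\ge1+U+U^2/3$.

Given $k$, the vector $c$ has mean zero, and its covariance is the sample covariance of column $j$. Statement 2 of Lemma 4.1.1 yields

$$\mathbb E_x\Lambda\le\tau^2L^2+\tau\delta(1+\zeta),\qquad\mathbb E_x(v^Tz)^2\ge\tau\delta\big(\mathbb E_xs_j(v)^2-\zeta\big).$$

Moreover, $U^2\ge K^2\big(\tfrac12(v^Tz)^2-r^4\big)$. Combining these bounds gives

$$\frac{\mathbb E_xe^U-1}{K\tau}\ge\mathbb E_x\Big[v^Ta+\frac{K\delta}{6}s_j(v)^2\Big]-\delta-\Big(\delta\zeta+\frac{K\delta\zeta}{6}+\tau L^2+\frac{16}{3}KL^4\tau\Big).$$

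By the choice of $\zeta$ and $\tau$, the last parenthesis is at most $\delta$. For every $s\ge0$,

$$\frac{K\delta}{6}s^2=\frac{R^2s^2}{3\delta}\ge Rs-\delta .$$

By (8), it follows that $(\mathbb E_xe^U-1)/(K\tau)\ge4\delta-3\delta=\delta$. ∎

**Theorem 4.3.2 ("Approximation scheme").** *Assume (LC), and let $0<\alpha<1$ and $0<\varepsilon\le1/2$. With probability at least $0.9$, the algorithm returns a pair $(x,d)$ with $x\in\Delta_n$ and*

$$\Pr\{A^Tx\ge de_m\}\ge\alpha,\qquad d\ge P^*-\varepsilon\sigma .$$

*The number of samples is bounded by a polynomial of universal degree in $n$, $m$, $B$, $1/\varepsilon$ and $1/(\alpha(1-\alpha))$. The number of operations is at most $n^K$ times such a polynomial, where*

$$K\le\frac{C}{(\alpha\varepsilon)^2}\log^2\frac1{\alpha\varepsilon}$$

*and $C$ is universal. Real arithmetic, elementary functions and random choices are counted at unit cost.*

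**Proof.** Fix a good sample. The output is feasible by Lemma 3.2.1(b).

Consider one run $x^0,x^1,\dots$, and let $\theta$ be the first time at which $\hat d(x^t)>P^*-6\delta$. By Lemma 4.3.1,

$$M_t=(1+K\tau\delta)^{-\min(t,\theta)}\,V\big(x^{\min(t,\theta)}\big)$$

is a submartingale. We have $M_0=n^{-K}$, $V\le1$ and $K\tau\delta\le1$. Hence

$$n^{-K}\le\mathbb EM_T\le\Pr\{\theta\le T\}+e^{-K\tau\delta T/2}\le\Pr\{\theta\le T\}+n^{-2K}.$$

Each run therefore has $\theta\le T$ with probability at least $n^{-K}/2$. The probability that no run does is at most $e^{-3}<0.05$. If some run does, the returned level exceeds $P^*-8\delta=P^*-\varepsilon\sigma$. A sample fails to be good with probability at most $0.05$, so the total failure probability is at most $0.1$.

The bound on $K$ follows from (2). The numbers $1/\zeta$, $S$, $L$ and $T$, as well as the cost of one step, are polynomial in the stated parameters. ∎

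**Corollary 4.3.3.** *Assume (LC) and fix $\alpha,\beta\in(0,1)$ and $\varepsilon\in(0,1/2]$. With probability at least $0.8$, one can compute from samples, in $\mathrm{poly}(n,m,B)$ operations, feasible $\varepsilon\sigma$-optimal solutions for both players and the duality gap $D^*-P^*$ to within $2\varepsilon\sigma$.*

**Proof.** Apply Theorem 4.3.2 to $(A,\alpha)$ and to $(-A^T,\beta)$. ∎

**Remark 4.3.4 (linear systems).** Let a matrix $\Xi$ with rows $\Xi_i$ and a vector $b$ be jointly log-concave. Consider maximizing $d$ subject to $\Pr\{\Xi^Tx-b\ge de_m\}\ge\alpha$ and $\|x\|_1\le r$. This is problem $(P)$ for the matrix with rows $\pm r\Xi_i-b^T$. Theorem 4.3.2 therefore applies, with $\sigma$ and $B$ taken for that matrix.

**Remark 4.3.5 (finite precision).** To work with rounded data, first add to each entry an independent uniform variable on $[-\delta,\delta]$. This preserves log-concavity and moves every payoff by at most $\delta$. Since some $x_i$ is at least $1/n$, two of the numbers $d,x^TA_1,\dots,x^TA_m$ then lie within $t$ of each other with probability at most $m^2nt/\delta$. Rounding the entries to inverse-polynomial precision thus changes the expectations in Lemma 4.1.1 by at most $\zeta$, uniformly in $(x,d)$. The proof of that lemma uses only moment bounds, so it applies to the rounded law. The gain $K\tau\delta$ in Lemma 4.3.1 absorbs inverse-polynomial errors in the sampling probabilities and inverse-polynomial relative errors in $x'$.

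## 5. Lower bounds

In this section $\alpha\in(0,1)$ is a fixed rational number. The entries of $A$ are independent, their laws are given explicitly, and $\sigma=1$. We use the fact that any affine function of $x\in\Delta_n$ is the payoff of a column, whose entries are the values of the function at the pure strategies.

### 5.1. The exponent

We assume the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017), in the following form.

**Gap-ETH.** There are $\gamma,\kappa\in(0,1)$ for which no randomized algorithm solves the following problem in time $O(2^{\kappa\ell})$. Given a 3-CNF formula with $\ell$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least $\gamma\ell$ clauses.

**Theorem 5.1.1.** *Assume Gap-ETH. There is $c>0$, depending on $\alpha$, such that the following holds for every sufficiently small $\varepsilon>0$. No randomized algorithm approximates $P^*$ to within $\varepsilon\sigma$ under (LC) in time $O((n+m+B)^{c/\varepsilon^2})$. This remains true when the entries are independent, one entry is exponential, and all others are normal or constant.*

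The constant in $O(\cdot)$ may depend on $\varepsilon$. The proof uses the standard device of grouping clauses, together with one random column that rewards concentrated strategies.

**Proof.** *Step 1: a quantile that increases with variance.* Let $X$ be standard exponential and $G$ standard normal, independent of each other. Put $h=\log(1/\alpha)$. For $u>0$ and $\rho\ge0$,

$$\Pr\{uX+\rho G\ge q\}=\mathbb E\min\{1,e^{-(q-\rho G)/u}\}\le e^{-q/u+\rho^2/(2u^2)} .$$

Consequently,

$$\Pr\{uX+\rho G\ge q\}\ge\alpha\quad\Longrightarrow\quad q\le uh+\frac{\rho^2}{2u}. \tag{9}$$

For a positive integer $b$, put

$$q_0=bh+\frac{1-\gamma/8}{2b},\qquad q_1=bh+\frac{1-\gamma/16}{2b}.$$

Let $\Phi$ be the standard normal distribution function. Restricting the expectation to $\{G\le q_1\}$ gives

$$\Pr\{bX+G\ge q_1\}\ge\alpha\,e^{\gamma/(32b^2)}\,\Phi(q_1-1/b).$$

Since $1-\Phi(q_1-1/b)=o(b^{-2})$ as $b\to\infty$, we can fix $b$ so that the right side is at least $\alpha$. We then fix a positive rational $\iota<1/6$ so small that

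$$(1+\iota)bh+\frac{(1+\iota)^2(1-\gamma/6)}{2b(1-\iota)}\le q_0. \tag{10}$$

*Step 2: the game.* Let $k=\lfloor\gamma/(200b\varepsilon)\rfloor^2$. For small $\varepsilon$ we have $\sqrt k\ge\max(b,q_1)$. Given a formula with $\ell\ge k$ clauses, divide the clauses into $k$ groups of size at most $2\ell/k$.

The game has a row $0$, and a row $(g,\omega)$ for every group $g$ and every assignment $\omega$ to the variables of $g$ that satisfies its clauses. If some group has no such assignment, the formula is unsatisfiable and we stop.

Write $p_g(\omega)=2k\,x_{(g,\omega)}$, and consider the following affine functions of $x$:

$$2x_0-1,\qquad\sum_\omega p_g(\omega)-1,\qquad\sum_\omega p_g(\omega)\,\omega_i-\sum_\omega p_{g'}(\omega)\,\omega_i .$$

The second is taken for every group $g$. The third is taken for every Boolean variable $i$ and all groups $g,g'$ that contain it. For each such function $f$, include two constant columns with payoffs $1\pm f(x)/\iota$.

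Add one random column. Its entry in row $0$ is $bX/\sqrt k$, and its other entries are independent standard normal variables. Its payoff has the law of

$$\frac{2x_0bX+\rho G}{2\sqrt k},\qquad\text{where }\ \rho^2=\frac1k\sum_{g,\omega}p_g(\omega)^2 .$$

Assumption (LC) holds with $\sigma=1$ and $B=O(k/\iota)$. Also $n\le1+k2^{6\ell/k}$ and $m=O(k^2\ell)$.

*Step 3: satisfiable formulas.* Take $x_0=1/2$, and let each $p_g$ be the point mass at the restriction of one satisfying assignment. Every constant column pays $1$, and $\rho=1$. Hence $P^*\ge q_1/(2\sqrt k)$.

*Step 4: formulas far from satisfiable.* Suppose that every assignment violates at least $\gamma\ell$ clauses. Let $(x,d)$ be feasible with $d\ge0$. The constant columns force $|f(x)|\le\iota$ for every $f$ above.

Call a group *decided* if $p_g(\omega)\ge2/3$ for some $\omega$. The assignments of two decided groups agree on their common variables. Otherwise one of the functions $f$ would have absolute value at least $1/3-\iota>\iota$. One global assignment therefore satisfies all decided groups, so at least $\gamma k/2$ groups are undecided. It follows that

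$$\rho^2\le\frac{1+\iota}{k}\sum_g\max_\omega p_g(\omega)\le(1+\iota)^2(1-\gamma/6).$$

By (9) and (10), $d\le q_0/(2\sqrt k)$. As $q_0>0$, we conclude that $P^*\le q_0/(2\sqrt k)$.

*Step 5: conclusion.* The bounds in Steps 3 and 4 differ by $\gamma/(64b\sqrt k)>3\varepsilon$. An $\varepsilon$-approximation of $P^*$ therefore distinguishes the two cases. For large $\ell$ we have $n+m+B\le2^{7\ell/k}$, and for small $\varepsilon$ we have $k\varepsilon^2\ge(\gamma/(400b))^2$. Take $c=(\kappa/7)(\gamma/(400b))^2$. For small $\varepsilon$, building the game and running the supposed algorithm would then take time $O(2^{\kappa\ell})$, contradicting Gap-ETH. ∎

### 5.2. Laws that are not log-concave

Hardness for discrete laws is well known (Luedtke et al., 2010). The following version matches our normalization and uses independent entries.

**Proposition 5.2.1.** *For independent entries that take at most two values each, approximating $P^*$ to within $\sigma/7$ is NP-hard, even when $B=O(n)$.*

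**Proof.** We reduce from deciding whether a graph on $r$ vertices has a vertex cover of size at most $k$, where $1\le k\le r$. Choose a rational $\pi\in(0,1)$ of polynomial size with $\pi^k\ge\alpha>\pi^{k+1}$. Let $X_1,\dots,X_r$ be independent Bernoulli variables with mean $\pi$.

The rows are $0,1,\dots,r+1$. Put $t_i=2rx_i$ for $1\le i\le r$. Each edge $\{i,i'\}$ gives a column with payoff $t_i+t_{i'}-1$. Each vertex $i$ gives a column with payoff $2X_ix_0-t_i$. Only row $0$ is random, its variances are at most $1$, and $B=O(r)$.

If a cover of size at most $k$ exists, let $t$ be its indicator vector and $x_0=1/2$. Put the remaining mass on row $r+1$. All payoffs are nonnegative with probability at least $\pi^k$, so $P^*\ge0$.

Conversely, let $(x,d)$ be feasible with $d>-1/3$. The edge columns show that $I=\{i:t_i>1/3\}$ is a cover. The column of a vertex $i\in I$ pays less than $d$ when $X_i=0$. Hence $\pi^{|I|}\ge\alpha$, and so $|I|\le k$. If no cover of size at most $k$ exists, we therefore have $P^*\le-1/3$. ∎

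## 6. Conclusions

Zero-sum games with joint chance constraints and log-concave payoffs can be solved from samples to within any fixed fraction of the noise level $\sigma$. At a fixed confidence level, the time is polynomial in $n$, $m$ and $B$. Under Gap-ETH, the best exponent lies between constant multiples of $\varepsilon^{-2}$ and $\varepsilon^{-2}\log^2(1/\varepsilon)$.

These are complexity results. The constants are large, and we report no numerical experiments. Three questions remain open here: whether the logarithmic factor can be removed, whether the dependence on $B$ can be made logarithmic, and whether the lower bound holds for purely normal payoffs with $\alpha\ge1/2$.
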